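# The Smoothness Needed for Asymptotic Normality of $L_p$-Errors of Splines

Claude

*Autonomous unpublished manuscript*

We find the exact Hölder smoothness needed in the central limit theorem for the $L_p$-error, bias included, of a cubic smoothing spline, $1\le p<\infty$. For equally spaced data, i.i.d. errors with four moments, and a smoothing parameter of order $n^{-4/9}$, the theorem holds uniformly on all Hölder balls of order $s>0$ if and only if $s>4-8/(1+8|p-2|)$. Below this threshold there are fixed regression functions with explicit non-normal limits along subsequences.

## 1. INTRODUCTION

We study the $L_p$-distance between a smoothing spline and the function it estimates. The data are
$$y_i=g(i/n)+\xi_i,\qquad 1\le i\le n,$$
where $g$ is continuous on $[0,1]$ and the $\xi_i$ are i.i.d. with mean 0 and variance 1. The spline $g_n$ minimizes
$$\lambda\int_0^1(u''(x))^2\,dx+\frac1n\sum_{i=1}^n(y_i-u(i/n))^2, \tag{1.1}$$
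and its error is
$$I_n(p;g)=\int_0^1|g_n(x)-g(x)|^p\,dx,\qquad 1\le p<\infty .$$

Let $\hat g_n=g_n-Eg_n$. Horváth [6] proved a central limit theorem for $\int|\hat g_n+u_n|^p$ when the non-random shift $u_n$ is no larger than the stochastic error, that is, when $n^{1/2}\lambda^{1/8}u_n$ is bounded. He noted that this can be relaxed to
$$\limsup_{n\to\infty}\int_0^1|n^{1/2}\lambda^{1/8}u_n(x)|^\tau\,dx<\infty \tag{1.2}$$
with $\tau=\max(3,2p-2)$. He also raised the problem of finding the limit distribution of $I_n(p;g)$ for all $1\le p<\infty$, where the shift is the bias. At the rate $\lambda\asymp n^{-4/9}$ discussed there, the bias is so small only for functions with four derivatives that satisfy the natural boundary conditions (cf. Rice and Rosenblatt [12]).

The other results we know of also restrict the bias, omit it, or take $p=2$. Csörgő and Horváth [2] and Lopuhaä and Musta [9] treat $L_p$-errors of kernel estimators of smooth functions, with an interior bias at most of the order of the noise. Giné, Mason, and Zaitsev [4] need no smoothness, but their $L_1$-norm contains no bias. Hall [5] treats the integrated square error of kernel regression. The global results of Shang and Cheng [13] for splines concern confidence bands and likelihood ratios.

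We show that the bias may exceed the noise by a power of $n$, and we determine how far this can go. Our conditions are

A1. $\lambda\asymp n^{-4/(2\beta+1)}$ for some $2\le\beta\le4$,

A2. $E|\xi_1|^\nu<\infty$ for some $\nu>(28\beta+14)/(10\beta-7)$.

Thus $\lambda$ ranges from $n^{-4/5}$ to $n^{-4/9}$. Whatever $p$ is, six moments suffice, and four suffice if $\beta=4$.

For $s>0$ and $k=\lceil s\rceil-1$, let $\mathcal H^s$ be the space of functions on $[0,1]$ whose $k$th derivative is Hölder continuous of order $s-k$, with its usual norm $\|\cdot\|_{\mathcal H^s}$. Let $m_n(g)$ and $\theta_n^2(g)$ be the mean and variance that $I_n(p;g)$ has under standard normal errors. With $\Phi$ the standard normal distribution function, put
$$\Delta_n(g)=\sup_x\left|P\left\{\frac{I_n(p;g)-m_n(g)}{\theta_n(g)}\le x\right\}-\Phi(x)\right| .$$
The critical exponent is
$$s(p)=\beta-\frac{\beta+4}{1+8|p-2|}. \tag{1.3}$$

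**THEOREM 1.** *Assume A1 and A2, and let $s>\max(0,s(p))$. Then, for every $B>0$,*
$$\lim_{n\to\infty}\ \sup\{\Delta_n(g):\|g\|_{\mathcal H^s}\le B\}=0 .$$

No boundary conditions are imposed. To describe what happens below $s(p)$, let
$$K(u)=\tfrac12e^{-|u|/\sqrt2}\sin\Big(\frac{|u|}{\sqrt2}+\frac\pi4\Big),\qquad \Gamma(t)=\int_{-\infty}^\infty K(t-u)\,dW(u),$$
where $K$ is the kernel of Silverman [14] and $W$ is a Wiener process. Let $\chi(t)$ equal $0$ for $t\le0$, $1$ for $t\ge1$, and $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. Define
$$Z_p=\int_{-1}^1|\Gamma(t)|^p\,dt\quad(p<2),\qquad Z_p=\int_{-1}^1\chi(1-t^2)^{p-2}\,\Gamma^2(t)\,dt\quad(p>2).$$
These variables are non-negative and non-degenerate, so they are not normal.

Let $\mathcal N$ consist of the $g\in C^\infty[0,1]$ with $g''=g'''=0$ at both endpoints. When $s(p)>0$, let $\mathcal F$ be the closure of $\mathcal N$ in the Fréchet space $\bigcap_{0<s<s(p)}\mathcal H^s$.

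**THEOREM 2.** *Assume A1, A2, and $s(p)>0$.*

(i) *For every $g$ in a dense $G_\delta$ subset of $\mathcal F$ there are $n_k\to\infty$, $a_k$, and $b_k>0$ such that*
$$(I_{n_k}(p;g)-a_k)/b_k\xrightarrow{\mathscr D}Z_p .$$

(ii) *There is a sequence $\phi_n\in\mathcal N$, bounded in $\mathcal H^{s(p)}$, such that*
$$\liminf_{n\to\infty}\ \inf_{a\in\mathbb R,\,b>0}\ \sup_x|P\{I_n(p;\phi_n)\le a+bx\}-\Phi(x)|>0 .$$

By the convergence of types theorem, no choice of norming constants gives a central limit theorem for the functions in (i). For $\lambda\asymp n^{-4/9}$ the thresholds include the following.

| $p$ | $1$ | $3/2$ | $15/8\le p\le17/8$ | $5/2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $\max(0,s(p))$ | $28/9$ | $12/5$ | $0$ | $12/5$ | $28/9$ | $60/17$ |

At this rate, three continuous derivatives do not make the $L_1$-error asymptotically normal, even under normal errors and natural boundary conditions.

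The subsequence in Theorem 2(i) cannot be replaced by the full sequence.

**THEOREM 3.** *Assume A1 and A2. If $g\in\mathcal H^s$ for some $s>0$, then $\liminf_{n\to\infty}\Delta_n(g)=0$.*

The method also lowers the exponent in (1.2), to its exact limit when $p>2+1/(2\beta)$.

**THEOREM 4.** *Assume A1 and A2, and let the non-random measurable functions $u_n$ be uniformly bounded. If (1.2) holds for some $\tau>\max(0,2p-4)$, then $\int_0^1|\hat g_n+u_n|^p$, standardized by its mean and variance under normal errors, converges in distribution to $N(0,1)$. If $p>2+1/(2\beta)$, there are uniformly bounded $u_n$ satisfying (1.2) with $\tau=2p-4$ for which no standardization has this limit.*

The value (1.3) can be explained informally. Measure length in units of $h=\lambda^{1/4}$ and height in units of the stochastic error. A fast wave in $g$, of amplitude $M$ and frequency $\omega$, passes almost unchanged into the bias. Where it is present, it multiplies the non-linear random part of the error by about $M^{p-2}$. If $M^{|p-2|}$ exceeds $h^{-1/2}$, one window can therefore outweigh the other $1/h$ windows. For $p>2$ we put the wave in that window, and for $p<2$ we put it everywhere else. The linear random part is negligible once $\omega^4$ exceeds $M$. The smoothest such wave has order $s(p)$, and Theorem 1 shows that no other shape does better.

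We do not claim that A2 is optimal. At $s=s(p)$ we disprove uniform convergence, but make no claim about individual functions.

## 2. PROOFS

Conditions A1 and A2 are in force, and $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$. Put
$$h=\lambda^{1/4},\qquad T=1/h,\qquad N=nh\asymp T^{2\beta},\qquad t_i=i/N,$$
and let $\mu$ give mass $1/N$ to each $t_i$. We divide $[0,T]$ into $\lfloor T\rfloor$ equal *cells* $Q_j$. Unless indicated otherwise, integrals are over $[0,T]$, and $\|\cdot\|_2$ refers to Lebesgue measure.

On the Sobolev space $W^{2,2}[0,T]$ define
$$\langle u,v\rangle=\int uv\,d\mu+\int u''v''\,dt,\qquad\|u\|_*^2=\langle u,u\rangle .$$
Comparison with the piecewise linear interpolant at the $t_i$, extended linearly to $[0,t_1]$, gives
$$\|u\|_2\le C\big(\|u\|_{L_2(\mu)}+N^{-2}\|u''\|_2\big). \tag{2.1}$$
The usual interpolation inequalities, summed over the cells, give
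$$\sum_j\sup_{Q_j}u^2\le C\|u\|_2(\|u\|_2+\|u'\|_2),\qquad\|u'\|_2^2\le C\|u\|_2(\|u\|_2+\|u''\|_2). \tag{2.2}$$
Hence $\|\cdot\|_*$ is equivalent to the Sobolev norm, uniformly in $n$. Let $H(t,u)=H_t(u)$ be its reproducing kernel, and set
$$f(t)=N^{1/2}g(ht),\quad Sf(t)=\int H_tf\,d\mu,\quad r=Sf-f,\quad X(t)=N^{-1/2}\sum_{i=1}^nH(t,t_i)\xi_i .$$
The Euler equation of (1.1) says that $N^{1/2}g_n(ht)=Sf(t)+X(t)$. Thus
$$J:=TN^{p/2}I_n(p;g)=\int|X+r|^p\,dt .$$
In the sense of distributions on $(0,T)$,
$$H_t^{(4)}=\delta_t-H_t\,\mu,\qquad(Sf)^{(4)}=-r\,\mu . \tag{2.3}$$

Estimates like those in the first lemma are known; see [14], Nychka [10], and Eggermont and LaRiccia [3]. We prove the version we need by the exponential weight argument of Combes and Thomas [1].

**LEMMA 1.** (i) *$|H_t^{(k)}(u)|\le Ce^{-c|t-u|}$ for $0\le k\le3$.*

(ii) *The covariance $R(t,u)=EX(t)X(u)$ satisfies $|R(t,u)|\le Ce^{-c|t-u|}$, and $R(t,u)\ge c$ if $|t-u|\le c$.*

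(iii) *Under normal errors, $X(T/2+\cdot)\xrightarrow{\mathscr D}\Gamma$ in $C[-1,1]$.*

*Proof.* Let $w(u)=\exp(\eta(1+(u-t)^2)^{1/2})$ and $v=wH_t$. The first two derivatives of $\log w$ are bounded by $\eta$. Therefore
$$(1-C\eta)\|v\|_*^2\le\langle v/w,wv\rangle=w(t)v(t)\le C\|v\|_* .$$
For a small fixed $\eta$ we obtain $\sup|v|\le C$, which is (i) for $k=0$. By (2.3), on $Q_j$ the function $H_t$ is a cubic plus the fourfold integral of a measure of total variation at most $C\exp(-c\operatorname{dist}(t,Q_j))$. The cubic obeys the same bound, hence so do its derivatives. This proves (i).

Since $R(t,u)=\int H_tH_u\,d\mu$, part (i) gives the upper bound in (ii). Also $\int H_t\,d\mu=\langle H_t,1\rangle=1$, so (i) and the Cauchy–Schwarz inequality give $R(t,t)\ge c$. By the symmetry of $H$ we have $EX'(t)^2\le C$. Thus $R$ is uniformly Lipschitz, and (ii) follows.

For fixed $t$, the functions $H(T/2+t,T/2+\cdot)$ are equicontinuous. By (i) and (2.3), each locally uniform limit is an exponentially decaying solution of $v^{(4)}+v=\delta_t$, and so equals $K(\cdot-t)$. The covariances therefore converge to those of $\Gamma$. The bound on $EX'(t)^2$ gives tightness. ∎

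Part (ii) implies, for bounded measurable $v$,
$$\iint v(t)v(u)R(t,u)\,dt\,du\le C\sum_j\Big(\int_{Q_j}|v|\Big)^2 . \tag{2.4}$$

Next we separate the linear part of $J$. Let
$$F(y)=p|y|^{p-1}\operatorname{sgn}y,\qquad\rho(x,y)=|x+y|^p-|y|^p-F(y)x,$$
with $F(0)=0$. Put $\gamma(y)=(1+|y|)^{p-2}$ if $p>1$, and $\gamma(y)=(1+|y|)^{-2}$ if $p=1$. Then
$$|F(x+y)-F(y)|\le C\gamma(y)(1+|x|)^{p+1}. \tag{2.5}$$
For $|y|\ge2(1+|x|)$ this follows from the mean value theorem. Otherwise the left side is at most $C(1+|x|)^{p-1}$, while $\gamma(y)\ge c(1+|x|)^{-2}$. Integrating (2.5), we get
$$|\rho(x,y)-\rho(x',y)|\le C\gamma(y)(1+|x|+|x'|)^{p+1}|x-x'|. \tag{2.6}$$
With $U(u)=\int H(t,u)F(r(t))\,dt$ we have
$$J=\int|r|^p+\Lambda+\int\rho(X,r),\qquad\Lambda=\int F(r)X=N^{-1/2}\sum_iU(t_i)\xi_i,$$
and
$$\langle U,v\rangle=\int F(r)v\,dt,\qquad v\in W^{2,2}[0,T]. \tag{2.7}$$

Let $\sigma^2$ be the variance of $J$ under normal errors. Again under normal errors, define
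$$\kappa(t)=\frac{d^2}{dy^2}E|X(t)+y|^p\Big|_{y=r(t)},\qquad\kappa_j=\int_{Q_j}\kappa,\qquad q=\max\Big(1,\ \max_j\int_{Q_j}\gamma(r)\Big).$$
Note that $q\le2$ if $p\le2$. We have
$$\kappa=p(p-1)E|X+r|^{p-2}\ge c\gamma(r)\quad(p>1),\qquad\kappa(t)\asymp\exp\Big(-\frac{r^2(t)}{2R(t,t)}\Big)\quad(p=1). \tag{2.8}$$
For the first inequality, restrict the expectation to the event $\{1\le|X|\le2,\ Xr\ge0\}$.

In Lemmas 2 and 3, $r$ may be any non-random measurable function with $|r|\le CN^{1/2}$. By Lemma 1, this covers $Sf-f$ for uniformly bounded $g$, which may depend on $n$.

**LEMMA 2.** *We have*
$$\sum_j\kappa_j^2\le C\sigma^2,\qquad\int U^2\,(dt+d\mu)\le C(\sigma^2+1).$$

*Proof.* Take normal errors. The first and second order terms of the Hermite expansion of $J$ are
$$J_1=\int X(t)\,EF(X(t)+r(t))\,dt,\qquad J_2=\frac12\int\kappa(t)(X^2(t)-R(t,t))\,dt .$$
Each has variance at most $\sigma^2$. Since $\kappa\ge0$, we can split every cell into a bounded number of short intervals and use Lemma 1(ii) to obtain
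$$\sigma^2\ge\frac12\iint\kappa(t)\kappa(u)R^2(t,u)\,dt\,du\ge c\sum_j\kappa_j^2 .$$

Moreover, $|EF(X+r)-F(r)|\le C\kappa$. For $p>1$ this follows from (2.5) and (2.8), and for $p=1$ from the normal tail bound. By (2.4), $\operatorname{var}(\Lambda-J_1)\le C\sigma^2$. Hence $\int U^2d\mu=\operatorname{var}\Lambda\le C\sigma^2$.

If $p=1$, then (2.7) with $v=U$ gives $\|U\|_*\le CT^{1/2}$. If $p>1$, then $|F(r)|\le CN^{1/2}\kappa$, and (2.7) gives
$$\|U\|_*^2\le CN^{1/2}\sigma\Big(\sum_j\sup_{Q_j}U^2\Big)^{1/2}, \tag{2.9}$$
so that $\|U\|_*\le CN^{1/2}\sigma$. In both cases (2.1) completes the proof. ∎

As in [6], we pass to normal errors by strong approximation. Since $\nu>3$, the theorem of Komlós, Major, and Tusnády [8] provides, on a suitable probability space, i.i.d. standard normal $\tilde\xi_i$ with $\sum_{i\le k}(\xi_i-\tilde\xi_i)=o(k^{1/\nu})$ a.s. A tilde marks quantities computed from the $\tilde\xi_i$. Let $\varepsilon_n=n^{1/\nu}N^{-1/2}$. By A2 and $\beta\ge2$,
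$$\varepsilon_nT^{1/2}N^{1/7}\to0,\qquad\varepsilon_nT\to0 . \tag{2.10}$$
Summation by parts shows that, with probability tending to one,
$$\sup|X-\tilde X|\le C\varepsilon_n,\qquad|\Lambda-\tilde\Lambda|\le\varepsilon_n\Big(\sup|U|+\int|U'|\Big). \tag{2.11}$$

**LEMMA 3.** *Let $\epsilon>0$. Along any sequence of $n$ on which $\sigma\ge T^\epsilon q$, we have $(J-E\tilde J)/\sigma\xrightarrow{\mathscr D}N(0,1)$.*

*Proof.* First let the errors be normal. Put $m=\log^2T$, and divide $[0,T]$ into blocks $B_k$ of length between $m$ and $2m$. For $t\in B_k$, form $\bar X(t)$ by deleting from $X(t)$ the terms with $t_i\notin B_{k-1}\cup B_k\cup B_{k+1}$ and truncating the result at $\pm m$. By Lemma 1, $E(X(t)-\bar X(t))^4\le Ce^{-cm}$. Let $Y_k=\int_{B_k}\rho(\bar X,r)$. By (2.6),
$$|Y_k|\le Cm^{p+3}q,\qquad E\Big(\int\rho(X,r)-\sum_kY_k\Big)^2\le CT^2q^2e^{-cm}=o(\sigma^2).$$

Let $\Lambda_k$ be the part of $\Lambda$ with $t_i\in B_k$. Call $k$ *heavy* if $\operatorname{var}\Lambda_k>\sigma^2T^{-\epsilon/2}$. By Lemma 2 there are at most $CT^{\epsilon/2}$ heavy indices. Delete every $Y_k$ whose index is heavy or adjacent to a heavy index. The change is at most $CT^{\epsilon/2}m^{p+3}q=o(\sigma)$. Hence
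$$J-EJ=\sum_{k\text{ heavy}}\Lambda_k+J'+o(\sigma)\quad\text{in }L_2(P),$$
where $J'$ is the sum of the other $\Lambda_k$ and the remaining $Y_k-EY_k$. The first sum is normal and independent of $J'$.

Following Janson [7], write $J'$ as the sum of its martingale differences $\Xi_k$ with respect to the blocks. Each $\Xi_k$ depends only on the blocks $k-2,k-1,k$, and
$$|\Xi_k|\le|\Lambda_k|\,1\{k\text{ not heavy}\}+Cm^{p+3}q .$$
Thus, for fixed $\eta>0$ and large $n$,
$$\sigma^{-2}\sum_kE\,\Xi_k^2\,1\{|\Xi_k|>\eta\sigma\}\le CT\exp(-c\eta^2T^{\epsilon/2})\to0 .$$
By Orey [11] (see also [7, Theorem 1.1]), the standardized row sums of a centered 2-dependent array converge to $N(0,1)$ if Lindeberg's condition holds and the sum of the variances is at most a constant times the variance of the sum. The $\Xi_k$ are uncorrelated, so this applies on every subsequence on which $\operatorname{var}J'/\sigma^2$ has a positive limit. If the limit is zero, $J'$ is negligible. This proves the lemma for normal errors.

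It remains to show that $J-\tilde J=o_P(\sigma)$. For $p=1$ we have $|J-\tilde J|\le T\sup|X-\tilde X|=o_P(1)$. Let $p>1$. By (2.6) and (2.11), the non-linear parts differ by $O_P(\varepsilon_nTq)=o_P(\sigma)$. For the linear parts, write $\|U'\|_2=z\sigma$. If $z\ge1$, then Lemma 2, (2.2), and (2.9) give
$$z^4\sigma^4\le C\|U\|_2^2\|U\|_*^2\le CN^{1/2}z^{1/2}\sigma^4 .$$
So $z\le CN^{1/7}$ in all cases. Now (2.10) and (2.11) yield $\Lambda-\tilde\Lambda=O_P(\varepsilon_nT^{1/2}N^{1/7}\sigma)=o_P(\sigma)$. ∎

The next lemma connects the variance with the smoothness of $g$: a large bias that does not oscillate quickly forces a large linear part. For a closed interval $D$, let $\mathcal E(v,D)$ be the distance in $C(D)$ from $v$ to the polynomials of degree at most three. Put
$$M(D)=\sup_D|r|,\qquad V(D)=\int_DU^2\,(dt+d\mu).$$

**LEMMA 4.** *Let $r=Sf-f$, and let $D\subset[0,T]$ have length $\delta\in[1/N,1/2]$.*

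(i) *$\mathcal E(f,D)\le2M(D)$.*

(ii) *If $M(D)>16\,\mathcal E(f,D)$, then $V(D)\ge c\delta^9M(D)^{2p-2}$.*

(iii) *If $p=1$ and $r$ has no zero in $D$, then $V(D)\ge c\delta^9$.*

*Proof.* Since $\mu(D)\le2\delta$, equation (2.3) gives a cubic $P_1$ with
$$|Sf-P_1|\le\delta^4M(D),\qquad|(Sf-P_1)'|\le\delta^3M(D)\quad\text{on }D. \tag{2.12}$$
As $f=Sf-r$, this proves (i).

In case (ii), $r$ is within $M(D)/8$ of a cubic on $D$. By Markov's inequality for polynomials, there is a subinterval $D'$ of length $c\delta$ on which $r$ has constant sign and $|r|\ge M(D)/2$. Choose a smooth $v$ supported inside $D'$ with $0\le v\le1$, $\int v\ge c\delta$, and $|v^{(4)}|\le C\delta^{-4}$. By (2.7),
$$c\delta M(D)^{p-1}\le\Big|\int F(r)v\,dt\Big|=\Big|\int Uv\,d\mu+\int Uv^{(4)}dt\Big|\le C\delta^{-7/2}V(D)^{1/2}.$$
In case (iii), $F(r)$ is identically $1$ or $-1$ on $D$, and the same computation applies with $D'=D$. ∎

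*Proof of Theorem 1.* We verify the condition of Lemma 3 uniformly over the ball. If $p\ge2$, then $\gamma\ge1$, so (2.8) and Lemma 2 give
$$\sigma\ge cT^{1/2}. \tag{2.13}$$
This settles $p=2$. Let $d=|p-2|>0$. Since $s(p)<\beta$, we may assume $s<\beta$. By Taylor's formula,
$$\mathcal E(f,D)\le CT^{\beta-s}|D|^s . \tag{2.14}$$
The inequality $s>s(p)$ is equivalent to $4(\beta-s)/(s+4)<1/(2d)$. Choose $a>0$ slightly smaller than $(\beta-s)/(s+4)$, and put $b=\beta-s-as$. Then $a<1$ and
$$4a<b<1/(2d). \tag{2.15}$$

Let $\delta=T^{-a}$, and divide each cell into intervals $D$ of length between $\delta$ and $2\delta$. By (2.14), there is $M\asymp T^b$ with $16\,\mathcal E(f,D)\le M$ for all of them. Call $D$ *high* if $M(D)>M$. Lemma 4(ii) applies to every high interval.

Suppose $p>2$. On a high interval,
$$\int_D\gamma(r)\le C\delta M(D)^{p-1}/M\le CM^{-1}\delta^{-7/2}V(D)^{1/2}.$$
A cell contains at most $2/\delta$ intervals. The Cauchy–Schwarz inequality, Lemma 2, and (2.13) give
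$$q\le CM^d+CM^{-1}\delta^{-4}\sigma\le C\sigma\,(T^{bd-1/2}+T^{4a-b}).$$
Both exponents are negative by (2.15), so Lemma 3 applies.

Suppose $p<2$. We claim that every $D$ satisfies
$$V(D)\ge c\delta^9M^{2p-2}\qquad\text{or}\qquad\int_D\kappa\ge c\delta M^{p-2}. \tag{2.16}$$
High intervals satisfy the first inequality. For $p>1$ the others satisfy the second, by (2.8).

For $p=1$, Lemma 4(iii) leaves only the case where $M(D)\le M$ and $r$ has a zero in $D$. Here $s>s(1)\ge4/3$, so a Taylor polynomial $P_2$ of $f$ satisfies $|f-P_2|\le CM$ and $|f'-P_2'|\le CM/\delta$ on $D$. By (2.12), $|P_1-P_2|\le CM$ on $D$. Markov's inequality and (2.12) then give $|r'|\le CM/\delta$. Hence $|r|\le1$ on a subinterval of length $c\delta/M$, and there $\kappa\ge c$. This proves (2.16).

One of the two alternatives holds for at least $cT/\delta$ intervals. If it is the first, then
$$\sum_DV(D)\ge cT\delta^8M^{2p-2}\ge cTM^{-2d},$$
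because $b>4a$. If it is the second, then $\sum\kappa_j\ge cTM^{-d}$, and so $\sum\kappa_j^2\ge cTM^{-2d}$. In both cases Lemma 2 gives $\sigma^2+1\ge cT^{1-2bd}$. Since $q\le2$ and $2bd<1$, Lemma 3 applies. ∎

We turn to the examples. Assume $s(p)>0$, which means $1/(2d)<\beta$ for $d=|p-2|$. Let $A=A_n$ satisfy $1\le A\le\log T$, and define $M$ and $\omega$ by
$$M^d=AT^{1/2},\qquad\omega^4=AM . \tag{2.17}$$
For large $n$, $M\le N^{1/2}$ and $\omega\le N^{1/8}$. Let $D_0=[T/2-1,T/2+1]$ and
$$\psi(t)=\begin{cases}\chi(1-(t-T/2)^2),&p>2,\\ \chi(t)\,\chi(T-t)\,\chi(|t-T/2|-1),&p<2.\end{cases}$$
Each fixed positive power of $\psi$ is smooth, with derivatives bounded uniformly in $n$. Put
$$r_0(t)=M\psi(t)\sin(\omega(t-T/2)),\qquad\phi_n(x)=-N^{-1/2}r_0(x/h).$$
Then $\phi_n\in\mathcal N$. For $0<s\le4$,
$$\|\phi_n\|_{\mathcal H^s}\le CN^{-1/2}M(\omega T)^s\le CA^C\,T^{(1+1/(8d))(s-s(p))}. \tag{2.18}$$
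We write $\mathcal L$ for the Lévy distance between the laws of two random variables.

**LEMMA 5.** *Let $g_0\in\mathcal N$ satisfy $g_0^{(4)}(1/2)=0$. There are $a_n$ and $b_n>0$ such that*
$$\mathcal L\big((I_n(p;g_0+\phi_n)-a_n)/b_n,\ Z_p\big)\le CA^{-1/2}+o(1),$$
*where $C$ does not depend on $A$.*

*Proof.* Let $\Theta$ be a fixed bounded periodic function with mean zero. Let $v$ and its first four derivatives be bounded by $C$ on $D=[z_1,z_2]\subset[0,T]$. Integrate by parts four times, using periodic primitives of $\Theta$. Lemma 1(i) and (2.3) give
$$\Big|\int_DH_t(u)v(u)\Theta(\omega(u-T/2))\,du\Big|\le C\omega^{-4}e^{-c\operatorname{dist}(t,D)}+C\omega^{-1}\sum_{l=1}^2e^{-c|t-z_l|}. \tag{2.19}$$
The last sum is absent if $v,v',v'',v'''$ vanish at $z_1$ and $z_2$.

*The bias.* With $f_0(t)=N^{1/2}g_0(ht)$, the scaled bias of $g_0+\phi_n$ is $r_0+r_1$, where
$$r_1=(Sf_0-f_0)-Sr_0 .$$
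The boundary conditions on $g_0$ give $f_0(t)=\langle H_t,f_0\rangle=Sf_0(t)+\int H_tf_0^{(4)}$. Since $N^{1/2}h^4\le C$ and $g_0^{(4)}(1/2)=0$, the function $Sf_0-f_0$ is uniformly bounded and is $O(h)$ on $D_0$.

Replacing $\mu$ by Lebesgue measure in $Sr_0(t)$ causes an error of at most $N^{-1}\int|(H_tr_0)'|\le CM\omega/N=o(1)$. By (2.19), the resulting integral is at most $CM\omega^{-4}=C/A$ in absolute value. Hence
$$\sup|r_1|\le C,\qquad\sup_{D_0}|r_1|\le C/A+o(1). \tag{2.20}$$

Up to a non-random term, $J$ equals
$$\int F(r_0)X+\int_{[0,T]\setminus D_0}\rho(X+r_1,r_0)+\int_{D_0}\rho(X+r_1,r_0). \tag{2.21}$$
We examine these three terms on the scale $L=\max(1,M^{p-2})$.

*The linear term.* Its variance is $\int U_0^2\,d\mu$, where $U_0(t)=\int H_tF(r_0)\,du$. For $p>1$, apply (2.19) with $\Theta=F\circ\sin$ and $v=\psi^{p-1}$, taking $D=D_0$ if $p>2$ and $D=[0,T]$ if $p<2$. For $p=1$, apply it with $v=1$ on the two components of $[0,T]\setminus D_0$. By (2.17), the standard deviation is at most
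$$CM^{p-1}\omega^{-4}=CL/A\quad(p>2),\qquad CT^{1/2}M^{p-1}\omega^{-4}+C/\omega=C/A^2+o(1)\quad(p<2).$$

In the other two terms we may take the errors to be normal. Indeed, by (2.6) and (2.11) this changes them by $O_P(\varepsilon_nTL)=o_P(L)$.

*The term outside $D_0$.* The squared length of its gradient with respect to the errors is the left side of (2.4), with $v=F(X+r_1+r_0)-F(r_0)$ outside $D_0$ and $v=0$ on $D_0$. By the Gaussian Poincaré inequality, (2.5), and (2.20), its variance is at most
$$C\sum_j\Big(\int_{Q_j\setminus D_0}\gamma(r_0)\Big)^2 .$$
If $p>2$, then $r_0=0$ outside $D_0$, and this is at most $CT=CL^2/A^2$.

If $p<2$, then $\int_0^{2\pi}\gamma(M\sin x)\,dx\le CM^{-d}$. So the cells on which $\psi\equiv1$ contribute at most $CTM^{-2d}=C/A^2$. The number of other cells is bounded. On their parts outside $D_0$ we have $|r_0|\to\infty$ in measure, so they contribute $o(1)$.

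*The term on $D_0$.* By (2.6) and (2.20), omitting $r_1$ changes this term by at most $L(C/A+o(1))$ in mean. If $p<2$, then $r_0=0$ on $D_0$. What remains is $\int_{D_0}|X|^p$, which converges in distribution to $Z_p$ by Lemma 1(iii).

If $p>2$, then uniformly for bounded $x,y$,
$$M^{2-p}\rho(x,My)=p(p-1)x^2\int_0^1(1-z)\Big|y+\frac{zx}M\Big|^{p-2}dz\longrightarrow\frac{p(p-1)}2x^2|y|^{p-2}.$$
Also $|\sin\omega t|^{p-2}$ converges weakly to its mean value, uniformly against compact subsets of $C[-1,1]$. Lemma 1(iii) now shows that $L^{-1}\int_{D_0}\rho(X,r_0)$ converges in distribution to a positive multiple of $Z_p$.

After centering and scaling, (2.21) is therefore the sum of a variable converging in distribution to $Z_p$, a term $o_P(1)$, and a term with absolute mean at most $C/A+o(1)$. This proves the lemma. ∎

*Proof of Theorem 2.* (i) Let $O_k$ be the set of $g\in\mathcal F$ such that
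$$\mathcal L\big((I_n(p;g)-a)/b,\ Z_p\big)<1/k$$
for some $n\ge k$, $a\in\mathbb R$, and $b>0$. This set is open, since for fixed $n$ and fixed errors $I_n(p;g)$ is continuous in $g$ in the uniform norm.

The functions $g_0$ allowed in Lemma 5 are dense in $\mathcal F$. To see this, take a smooth compactly supported $v$ with $v^{(4)}(0)=1$, and subtract $g^{(4)}(1/2)\eta^4v((x-1/2)/\eta)$ from $g\in\mathcal N$. As $\eta\to0$, this correction is $O(\eta^{4-s})$ in $\mathcal H^s$ for every $s<4$.

Now take $A=\log T$. By (2.18), $g_0+\phi_n\to g_0$ in $\mathcal F$. By Lemma 5, $g_0+\phi_n\in O_k$ for large $n$. Thus each $O_k$ is dense, and by Baire's theorem $\bigcap_kO_k$ is the required set.

(ii) The normal laws, together with the point masses, form a closed set. The law of $Z_p$ has a positive Lévy distance $\eta$ from this set. Take $g_0=0$ and a constant $A$ so large that $CA^{-1/2}<\eta/2$ in Lemma 5. By (2.18), the $\phi_n$ are bounded in $\mathcal H^{s(p)}$. The uniform distance between distribution functions dominates the Lévy distance and is invariant under increasing affine maps. So the lower limit in (ii) is at least $\eta/2$. ∎

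*Proof of Theorem 3.* We may assume $s\le1$. Note that $\mathcal E(f,G/h)=N^{1/2}\mathcal E(g,G)$ for intervals $G\subset[0,1]$. By A1, for every small $\ell>0$ there is an $n$ with
$$c\le\ell/h\le1/2 . \tag{2.22}$$

First let $p>1$. Let $\alpha\ge s$ be the supremum of the exponents $\alpha'$ for which $\mathcal E(g,G)/|G|^{\alpha'}$ is bounded over all $G$. For $p>1$, the proof of Theorem 1 used smoothness only through (2.14), so it applies if $\alpha>s(p)$. We may therefore assume $\alpha\le s(p)<\beta$.

Fix a small $\eta\in(0,\alpha/4)$. There are arbitrarily short intervals $G$ with $\mathcal E(g,G)\ge|G|^{\alpha+\eta}$. Choose $n$ by (2.22) with $\ell=|G|$. Lemma 4(i) gives
$$M:=\sup|r|\ge cT^{\beta-\alpha-\eta}.$$
Let $D$ have length $\delta=T^{-4\eta/\alpha}$ and contain a point where $|r|=M$. Then
$$\mathcal E(f,D)\le CT^{\beta-\alpha+\eta}\delta^{\alpha-\eta}\le CT^{\beta-\alpha-2\eta}=o(M).$$
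Lemmas 2 and 4(ii) give $\sigma^2+1\ge c\delta^9M^{2p-2}$, while $q\le C\max(1,M^{p-2})$. If $\eta$ is small enough, it follows that
$$\sigma/q\ge c\delta^{9/2}M^{\min(1,p-1)}\ge T^\epsilon$$
for some $\epsilon>0$. Lemma 3 applies along these values of $n$.

Now let $p=1$, and put $\mathcal E_1(G)=\mathcal E(g,G)+|G|^\beta$, so that $\mathcal E_1(G)\le C|G|^s$. Inside each dyadic interval of length $2^{-l}$, choose a dyadic interval $G$ maximizing $\mathcal E_1(G)|G|^{-s/2}$. The maximum exists and is at least $2^{-l\beta}$, whence $|G|\ge c2^{-2l\beta/s}$. Thus at least $c2^l/l$ of the chosen intervals have a common length $\ell$. Choose $n$ by (2.22), and consider $D=G/h$ for these intervals.

By maximality and Lemma 4(i), every dyadic part $D'$ of $D$ satisfies
$$\mathcal E(f,D')\le(|D'|/|D|)^{s/2}\,(2M(D)+C).$$
If $M(D)\le1$, then $\int_D\kappa\ge c$. If $M(D)>1$, take $D'$ of small fixed relative length containing a point where $|r|=M(D)$. Lemma 4(ii) then gives $V(D)\ge V(D')\ge c$.

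The intervals $D$ do not overlap, so Lemma 2 yields $\sigma^2+1\ge c2^l/l$. Since $T\le C2^{2l\beta/s}$ and $q\le2$, Lemma 3 applies as $l\to\infty$. ∎

*Proof of Theorem 4.* Take $r(t)=N^{1/2}u_n(ht)$, so that $\int|r|^\tau\le CT$. If $p\le2$, then $|r|\le C$ on a set of measure at least $T/2$. By (2.8) and Lemma 2, $\sigma\ge cT^{1/2}$, while $q\le2$. If $p>2$, then (2.13) holds, and Hölder's inequality gives $q\le CT^{(p-2)/\tau}$, with an exponent below $1/2$. In both cases Lemma 3 applies.

For the last assertion take $u_n=-\phi_n$ with a large constant $A$. These shifts are uniformly bounded, and by (2.17) the integral in (1.2) with $\tau=2p-4$ is at most $2hM^{2d}=2A^2$. The proofs of Lemma 5 and Theorem 2(ii) apply with $r_1=0$. ∎
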